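# Exact recovery of ranking domains at every heterogeneity level - a purity certificate approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise preferences often admit a good ranking only inside unknown groups of objects, called domains. Choromanski modelled this by a planted partition of a random tournament. He showed that a fixed number of domains can be recovered approximately when the heterogeneity level of the tournament is very large. We give a polynomial-time algorithm that recovers domains exactly at every heterogeneity level above 1, which is the whole range in which recovery is possible. The required domain size does not depend on the number of objects. For fixed noise parameters and $k$ domains, with probability $1-\eta$, every domain larger than a constant times $k+\log(1/\eta)$ is found and no false cluster is output. For small $\eta$, the dependence on the noise gap is optimal up to a constant factor. For fixed parameters a variant runs in near-linear time. The main tool is a certificate that a set of vertices lies in a single domain.

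## 1 Introduction

### 1.1 Background

In preference-based ranking the input is a tournament $T$ on $n$ objects, whose edges record the outcomes of comparisons. When the objects are of several kinds, only comparisons within a kind follow a ranking. The kinds must then be identified before anything is sorted.

Choromanski [1] introduced a planted partition model for this task. There are at most $k$ domains, each with a hidden ordering. An edge inside a domain contradicts the ordering with probability at most $p_u$. An edge between domains takes each direction with probability at least $p_m$. The ratio $het(T)=p_m/p_u$ is the *heterogeneity level*.

The main theorem of [1] assumes, among other things, that $het(T)\ge 12$ and
$$2h\sqrt{3kh/het(T)}\le\epsilon\le\min(1/k,\ p_m/4),$$
where $h\ge k$ is the order of an auxiliary tournament. For $n$ large enough, it clusters all but $\epsilon n$ vertices so that at most an $\epsilon$-fraction of each cluster is misplaced. These conditions force $het(T)\ge12k^6$, and the error does not tend to zero with $n$.

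### 1.2 Our contribution - exact clustering under minimal heterogeneity

We assume only $het(T)>1$. With probability $1-\eta$ our algorithm outputs nothing but exact domains, and it outputs every domain of size at least
$$C\left(\frac{k}{(1-2p_u)^2}+\frac1\Delta\ln\frac1{\eta\Delta}\right),\qquad \Delta=\frac{(p_m-p_u)^2}{p_m}.$$
Here $C$ is an absolute constant. The other parameters may depend on $n$, and the domains may have arbitrary sizes and different noise levels. For fixed parameters and $\eta=1/n$, no vertex is misplaced and only $O(\log n)$ vertices remain unclustered.

We prove that the second term is necessary for small $\eta$. The first term has the order of the conjectured computational threshold for undirected planted partitions. We also allow objects that belong to no domain.

### 1.3 Related work - ranked communities and unbalanced clusters

The case of one domain containing all vertices is noisy sorting [3, 4]. The closest later work that we know is by Kunisky, Spielman, Wein and Yu [2], who plant one ranked community $S$ among uniformly oriented edges. For tournaments they recover all but a vanishing fraction of $S$ when $(1-2p_u)|S|/\sqrt n\to\infty$. They recover $S$ exactly at size of order $\sqrt n$ in the noiseless case $p_u=0$. Our theorem recovers the vertex set exactly in the presence of noise, for many communities with unknown biases between them. The paper [2] also treats missing edges and the estimation of the ordering, which we do not.

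Several of our ingredients come from earlier work. Spectral projection after a random split is due to McSherry [5] and Vu [6]. Removing large clusters to expose small ones is due to Ailon, Chen and Xu [7]; see also [9]. Mukherjee, Peng and Zhang [8] use balls of projected points as nearly pure sets, which they then clean and test, and we follow that outline. Block approximation of comparison matrices appears in [10]. The Hermitian matrix $iY$ used below, and the spectrum of its mean, are used in [2]. Clustering a sample and extending the result is familiar from [11].

The undirected theorems do not apply here, because vertices of one domain have different expected rows. Moreover, when $het(T)$ is close to 1, a chain of domains looks almost like a single domain. The new ingredients are a certificate that excludes both chains and mixtures of domains, and a removal order that handles unequal noise levels.

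The rest of the paper has the following structure:

- Section 2 defines the model.
- Section 3 describes the algorithm.
- Section 4 states the theorems.
- Section 5 lists open questions.
- The Appendix contains all proofs.

## 2 The model

### 2.1 Planted partition model with unranked objects

The vertex set $\{1,\dots,n\}$ is partitioned into *classes*. These are at most $k$ *domains* $\mathcal G_1,\mathcal G_2,\dots$ and a possibly empty *background* $\mathcal G_0$. Write $n_j=|\mathcal G_j|$. Each domain has a canonical ordering. Edges are oriented independently:

- An edge inside a domain $\mathcal G_j$ points from the later vertex to the earlier one with probability $p_j\le p_u$.
- For $j\ne l$, an edge points from $\mathcal G_j$ to $\mathcal G_l$ with probability $p_{j,l}=1-p_{l,j}\in[p_m,1-p_m]$.
- An edge inside $\mathcal G_0$ is oriented by a fair coin.

Throughout, $0\le p_u<p_m\le1/2$ and $k\ge1$. The bounds $p_u,p_m,k$ are known, but the individual probabilities are not. The model of [1] is the case $n_0=0$.

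The condition $p_u<p_m$ cannot be dropped. If $p_u=p_m$, two domains with $p_1=p_2=p_{2,1}=p_u$ produce the same distribution as a single domain.

### 2.2 Matrix form of the model

Let $Y_{uv}=1$ if $(u,v)$ is an edge, $Y_{uv}=-1$ if $(v,u)$ is an edge, and $Y_{uu}=0$. Put $M=\mathbb EY$ and $W=Y-M$, and set
$$a=1-2p_u,\qquad b=1-2p_m,\qquad a_j=1-2p_j\ \ (j\ge1),\qquad a_0=0.$$
If $u$ precedes $v$ in a domain $\mathcal G_j$, then $M_{uv}=a_j\ge a>b$. On $\mathcal G_j\times\mathcal G_l$ with $j\ne l$, the matrix $M$ equals a constant $b_{jl}\in[-b,b]$.

We write $Y[R,S]$ for a submatrix and $Y[S]=Y[S,S]$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $v\notin S$, let $y(v,S)$ and $\mu(v,S)$ be the averages of $Y_{vx}$ and $M_{vx}$ over $x\in S$.

For $b<x\le1$ let $g(x)=(x-b)^2/(1-b)$. Since $(x-b)/(1-b)\le x$, we have
$$g(x)\le x^2,\qquad g(x)/x\text{ is increasing},\qquad g(a)=2\Delta. \tag{1}$$

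## 3 The Algorithm

The main routine *DomainPeeling* removes one domain per round. It calls *Propose*, which lists candidates, and *Certify*, which tests a candidate and extends it. We fix $\theta=10^{-6}$, $r=8k/\theta^2$ and $C_1=2\cdot10^4K^2$, where $K$ is the absolute constant of Lemma 2.

**Algorithm 1 - DomainPeeling**

**Input:** $T$, the bounds $p_u,p_m,k$, a failure probability $\eta$ and a size $s$.
**Output:** Disjoint sets of vertices.

1. Independently place each vertex in $V_0$ with probability $1/2$, and in each of $V_1,V_2,V_3$ with probability $1/6$. Define $\psi(S)=\|Y[S\cap V_0]\|$. Let $U=V(T)$.
2. If $U=\emptyset$, stop. Otherwise let $N=|U|$, $L=10\ln(2N/\eta)$ and $U_i=U\cap V_i$.
3. Run *Propose*, and run *Certify* on every candidate. Do this once more with $U_1$ and $U_2$ exchanged.
4. Merge returned sets that intersect, until the sets are disjoint.
5. Let $S$ be the merged set with the largest $\psi$. Ties go to the set containing the smallest vertex. If there is no set, or if $\psi(S)<as/4$, stop.
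6. Output $S$, replace $U$ by $U\setminus S$, and go to step 2.

*Propose* looks for four sets $J_1,\dots,J_4$ that lie mostly in four successive parts of one domain. A vertex outside that domain treats these sets almost alike. A vertex of the domain lying between $J_t$ and $J_{t+1}$ tends to lose to the first and beat the second. This contrast gives sets with no outsiders at all.

**Algorithm 2 - Propose**

**Output:** A list of candidates $(A,X,B,\lambda)$.

1. Let $P$ be the orthogonal projection onto the top $r$ right singular vectors of $Y[U_1]$. If $|U_1|\le r$, let $P$ be the identity.
2. For $u\in U_2$ let $z_u=Y[u,U_1]P$. Let $J(c,m)$ consist of the $m$ vertices $u\in U_2$ with the smallest $\|z_u-z_c\|$, with ties broken by label.
3. For all $c_1,\dots,c_4\in U_2$, all $1\le m\le|U_2|$ and all $\lambda\in\{b+(1-b)q/N:1\le q\le N\}$, put $J_t=J(c_t,m)$ and
$$Z_t=\{v\in U_3:\ y(v,J_{t+1})-y(v,J_t)\ge3\lambda/2\},\qquad t=1,2,3.$$
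List $(Z_1,Z_2,Z_3,\lambda)$ if the three sets are disjoint and each has at least $C_1L/g(\lambda)$ vertices.

The first two tests of *Certify* force every domain that meets $X$ to contribute a large eigenvalue to the Hermitian matrix $iY[X]$. The third test leaves room for only one such eigenvalue.

**Algorithm 3 - Certify**

**Input:** A candidate $(A,X,B,\lambda)$.
**Output:** A set of vertices, or a rejection.

1. Reject unless $y(x,A)\le-\lambda$ and $y(x,B)\ge\lambda$ for all $x\in X$.
2. Reject unless $y(v,X)\ge\lambda$ for all $v\in A$, and $y(v,X)\le-\lambda$ for all $v\in B$.
3. Reject unless the second largest eigenvalue of $iY[X]$ is at most $\lambda|X|/4$.
4. Return the set of all $v\in U\setminus U_2$ such that either $v\notin A$ and $y(v,A)\le-\lambda$, or $v\notin B$ and $y(v,B)\ge\lambda$.

## 4 Main theoretical results

For a sufficiently large absolute constant $C$ and $0<\eta\le1/2$, define
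$$s(\eta)=C\left(\frac{k}{a^2}+\frac{\sqrt{n_0}}{a}+\frac1\Delta\ln\frac1{\eta\Delta}\right).$$

**Theorem 1.** *Let $het(T)>1$ and $s\ge s(\eta)$. DomainPeeling runs in time polynomial in $n$. With probability at least $1-\eta$, every set it outputs is a domain, and every domain with at least $s$ vertices is output.*

Take $n_0=0$, fixed $p_u,p_m,k$ and $\eta=1/n$. Then at most $ks(\eta)=O(\log n)$ vertices are left out, so the conclusion of the main theorem of [1] holds for every $\epsilon>0$. Since the clusters are exact, any noisy sorting algorithm, such as that of [4], keeps its guarantee when applied to them.

Take instead $k=1$ and $p_m=1/2$, which is the tournament model of [2]. Then the community is recovered exactly once its size exceeds a constant times $\sqrt n/a+a^{-2}\ln(1/(\eta a))$.

The next theorem applies to all algorithms, whatever their running time.

**Theorem 2.** *Let $k\ge2$, $n_0=0$ and $0<\eta\le1/2$, and let $s$ be a positive integer. Suppose that an algorithm recovers the partition with probability at least $1-\eta$ whenever all domains have at least $s$ vertices. Then*
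$$s\ge\frac1{4\Delta}\ln\frac{\lfloor k/2\rfloor}{8\eta}.$$

For $\eta\le\min(\Delta,1/64)$, this matches the last term of $s(\eta)$ up to a constant. If in addition $n_0=0$ and $2\le k\le(a^2/\Delta)\ln(1/\eta)$, the whole size bound of Theorem 1 is optimal up to a constant. Section 6.8 discusses the other two terms.

When there are few domains, most edges need not be read.

**Theorem 3.** *Let $n_0=0$ and $s'=s(\eta/(4nk))$. The guarantee of Theorem 1 with $s=2s(\eta)$ can be achieved in time $n(ks')^{O(1)}$, reading $O(k^2s'n)$ edges.*

For fixed parameters and $\eta=1/n$, this is $O(n\log n)$ edges and $n\log^{O(1)}n$ time. The time bound in [1] is of order $n^2$ times the number of backward edges inside domains.

## 5 Conclusions and future work

The domains of a planted preference tournament can be found exactly whenever $het(T)>1$, at a size that does not depend on $n$. We have not optimized the constants or the degree of the running time.

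Three questions remain. First, when $\eta$ is much larger than $\Delta$, our bounds differ by a term $\Delta^{-1}\ln(1/\Delta)$. Second, for the terms $k/a^2$ and $\sqrt{n_0}/a$ we have only evidence of computational hardness, not a proof. Third, our analysis uses the assumption of [1] that $p_{j,l}$ depends only on the two classes. It would be interesting to let it vary from edge to edge.

## References

1. K. Choromanski. Learning how to rank from heavily perturbed statistics - digraph clustering approach. arXiv:1504.01118, 2015.
2. D. Kunisky, D. A. Spielman, A. S. Wein, X. Yu. Statistical inference of a ranked community in a directed graph. arXiv:2411.19885, 2024.
3. D. Kunisky, D. A. Spielman, X. Yu. Inference of rankings planted in random tournaments. arXiv:2407.16597, 2024.
4. M. Braverman, E. Mossel. Noisy sorting without resampling. SODA, 2008.
5. F. McSherry. Spectral partitioning of random graphs. FOCS, 2001.
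6. V. Vu. A simple SVD algorithm for finding hidden partitions. Combinatorics, Probability and Computing, 2018.
7. N. Ailon, Y. Chen, H. Xu. Breaking the small cluster barrier of graph clustering. arXiv:1302.4549, 2013.
8. C. S. Mukherjee, P. Peng, J. Zhang. Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. arXiv:2202.08522, 2022.
9. M. Zurek, Y. Chen. Gap-free clustering: sensitivity and robustness of SDP. arXiv:2308.15642, 2023.
10. S. Chatterjee. Matrix estimation by universal singular value thresholding. Annals of Statistics, 2015.
11. A. Mazumdar, B. Saha. Clustering with noisy queries. NeurIPS, 2017.
12. Y. Luo, C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728, 2023.
13. W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
14. R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

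## 6 Appendix

### 6.1 Introduction

We first show that *Certify* never joins two classes. We then show that *Propose* finds a suitable candidate in any large domain whose weight $a_jn_j$ is nearly maximal. Theorem 1 follows by induction over the rounds.

In Sections 6.3 and 6.4 we condition on $V_0$ and on the edges inside it, and we fix a nonempty union $U$ of classes. Neither procedure reads an edge inside $V_0$. The vertices of $U\setminus V_0$ are assigned to $U_1,U_2,U_3$ uniformly and independently. We analyse the first of the two runs in a round; the second is symmetric.

### 6.2 Tools

**Lemma 1.** *Let $y$ be the average of $q$ independent $\pm1$ variables, and let $\mu=\mathbb Ey$. Then $\mathbb P(|y-\mu|\ge t)\le2e^{-qt^2/2}$. Moreover, let $b\le x<x'\le1$. The quantity*
$$\exp\left(-\frac{q(x'-x)^2}{4(1-b)}\right)$$
*bounds $\mathbb P(y\ge x')$ when $\mu\le x$, and it bounds $\mathbb P(y\le x)$ when $\mu\ge x'$.*

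*Proof.* The first claim is Hoeffding's inequality. For the second, apply the Chernoff bound [13] to the fraction $(1-y)/2$ of negative signs. The relative entropy between Bernoulli laws with parameters $(1-x)/2$ and $(1-x')/2$, in either order, is at least the squared difference of the parameters divided by twice the larger one. This equals $(x'-x)^2/(4(1-x))$. ∎

**Lemma 2.** *There is an absolute constant $K\ge1$ such that, for $L\ge1$, each of the following holds with probability at least $1-e^{-L}$:*

- *$\|W[S]\|\le K\sqrt{|S|+L}$, for a fixed set $S$;*
- *$\|W[u,S]P\|\le K\sqrt{r+L}$, for fixed $u\notin S$ and a fixed orthogonal projection $P$ of rank at most $r$.*

*Proof.* A $q\times q$ matrix with independent centred entries bounded by 2 has norm $O(\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ [14, Theorem 4.4.5]. Apply this to the upper triangle of $W[S]$.

For the second claim, take a $1/2$-net of at most $5^r$ unit vectors in the range of $P$. The norm is at most twice the largest inner product of $W[u,S]$ with a vector of the net. By Hoeffding's inequality each inner product exceeds $t$ with probability at most $e^{-t^2/8}$. A union bound finishes the proof. ∎

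**Lemma 3.** *Let $R$ be the $q\times q$ matrix $R_{uv}=\operatorname{sign}(v-u)$. The eigenvalues of $iR$ are $\cot\frac{(2t-1)\pi}{2q}$ for $t=1,\dots,q$. If $q\ge2$, there is a unit vector $f$ with coordinate sum zero and $f^*(iR)f=\cot(\pi/q)$.*

*Proof.* Let $\zeta=e^{-i\varphi}\ne1$ and $f_v=\zeta^v/\sqrt q$ for $0\le v<q$. Summing two geometric series gives
$$(iRf)_u=\cot(\varphi/2)f_u-\frac{i(1+\zeta^q)}{(1-\zeta)\sqrt q}.$$
For $\varphi=(2t-1)\pi/q$ the last term vanishes. For $\varphi=2\pi/q$ the vector $f$ is orthogonal to constant vectors. ∎

We will use $\cot x\le1/x$ on $(0,\pi)$ and $\cot x\ge1/x-1$ on $(0,\pi/2]$.

### 6.3 *Certify* procedure

For a candidate $(A,X,B,\lambda)$ put $\gamma=(\lambda-b)/20$. Let $\mathcal A$ be the event that, for every candidate, every $S\in\{A,X,B\}$, every $v\in U\setminus(U_2\cup S)$ and both signs $\sigma$,
$$\sigma y(v,S)\ge\lambda\ \Longrightarrow\ \sigma\mu(v,S)>\lambda-\gamma, \tag{2}$$
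$$\sigma\mu(v,S)\ge\lambda+\gamma\ \Longrightarrow\ \sigma y(v,S)\ge\lambda, \tag{3}$$
$$\|W[X]\|\le\lambda|X|/100. \tag{4}$$

**Lemma 4.** *The event $\mathcal A$ fails with probability at most $13N^7e^{-L}$.*

*Proof.* There are at most $N^6$ candidates. They are determined by the split and by the edges of types $U_1U_1$, $U_1U_2$ and $U_2U_3$. Condition on all of these. Statements (2)–(4) involve only edges between $U_3$ and $U\setminus U_2$, whose law is unchanged.

By Lemma 1, each instance of (2) or (3) fails with probability at most $\exp(-|S|g(\lambda)/1600)\le e^{-L}$. By (1), $\lambda^2|X|\ge C_1L$. Hence $K\sqrt{|X|+L}\le K\sqrt{2|X|}\le\lambda|X|/100$, and (4) fails with probability at most $e^{-L}$. Each candidate contributes at most $12N+1$ events. ∎

**Lemma 5.** *On $\mathcal A$, every set returned by Certify is contained in one domain.*

*Proof.* We have $\lambda-\gamma>b$, and $|M_{uv}|\le b$ unless $u$ and $v$ lie in a common domain. So (2) gives the following for all $v$ and $S$ covered by $\mathcal A$:

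$(*)$ If $|y(v,S)|\ge\lambda$, then $v$ lies in a domain that meets $S$.

Consider an accepted candidate. By test 1 and $(*)$, the set $X$ avoids the background, and every domain $\mathcal G_l$ that meets $X$ also meets $A$ and $B$.

For such a domain, choose $v\in A\cap\mathcal G_l$ and $v'\in B\cap\mathcal G_l$, and put $q_l=|X\cap\mathcal G_l|$. The rows of $M$ at $v$ and $v'$ agree outside $\mathcal G_l$. Test 2 and (2) therefore give
$$1.9\lambda\le2(\lambda-\gamma)<\mu(v,X)-\mu(v',X)\le2a_lq_l/|X|.$$
Thus $a_lq_l\ge0.95\lambda|X|$. Since $\lambda|X|\ge C_1\ge100$, we also have $q_l\ge2$.

Suppose that two domains $\mathcal G_l$ and $\mathcal G_{l'}$ meet $X$. Lemma 3 gives unit vectors $f$ and $f'$ with coordinate sum zero, supported on $X\cap\mathcal G_l$ and $X\cap\mathcal G_{l'}$. The matrix $M$ is constant between these supports, so $f^*Mf'=0$. Also
$$f^*(iM)f\ge a_l(q_l/\pi-1)\ge0.95\lambda|X|/\pi-1\ge0.29\lambda|X|,$$
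and the same bound holds for $f'$.

By the Courant–Fischer theorem, the second largest eigenvalue of $iM[X]$ is at least $0.29\lambda|X|$. By (4) and Weyl's inequality, that of $iY[X]$ is at least $0.28\lambda|X|$. This contradicts test 3.

So $X$ lies in one domain. By test 2 and $(*)$, that domain contains $A$ and $B$. By $(*)$ again, it contains every returned vertex. ∎

Call a candidate *aligned with* a domain $\mathcal G_j$ if:

- $A,X,B\subseteq\mathcal G_j$;
- all of $A$ precedes all of $X$, which precedes all of $B$;
- $0.9(a_j-b)\le\lambda-b\le0.95(a_j-b)$.

**Lemma 6.** *On $\mathcal A$, Certify returns $\mathcal G_j\setminus U_2$ for every candidate aligned with $\mathcal G_j$.*

*Proof.* The last condition gives $\lambda\ge0.9a_j$ and $\lambda+\gamma\le a_j$. Tests 1 and 2 therefore pass by (3). By Lemma 3 and (4), the eigenvalue in test 3 is at most
$$\frac{2a_j|X|}{3\pi}+\frac{\lambda|X|}{100}\le\left(\frac2{2.7\pi}+0.01\right)\lambda|X|<\frac{\lambda|X|}4.$$
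Every vertex of $\mathcal G_j$ follows all of $A$ or precedes all of $B$. By (3), every vertex of $\mathcal G_j\setminus U_2$ is returned. By Lemma 5, nothing else is. ∎

### 6.4 *Propose* procedure

**Lemma 7.** *There is an absolute constant $C_2$ with the following property. Let $D=\mathcal G_j\subseteq U$ be a domain, and put $\alpha=a_j$, $\nu=|D\setminus V_0|$ and $w=\alpha\nu$. Assume that $a_ln_l\le6w$ for every domain $\mathcal G_l\subseteq U$, and that*
$$\frac wa\ge C_2\left(\frac k{a^2}+\frac{\sqrt{n_0}}a+\frac L\Delta\right). \tag{5}$$
*Then, with probability at least $1-56Ne^{-L}$, some candidate is aligned with $D$.*

*Proof.* We have $N\le6kw/a+n_0$. Together with (1) and (5), this gives
$$\alpha^2\nu\ge aw\ge C_2(k+L),\qquad N+L\le\frac{8w^2}{C_2},\qquad \nu g(\alpha)\ge\frac{wg(a)}a\ge2C_2L.$$
Put $\tau=\theta^2w$ and $m=\lfloor\theta\nu\rfloor$. For $C_2$ large enough we obtain $m\ge\theta\nu/2$ and
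$$1\le K\sqrt{N+L}\le\tau\le2\theta\alpha m,\qquad K\sqrt{r+L}\le\alpha\sqrt m, \tag{6}$$
$$13(r+L)\le\theta^2\alpha^2m/2,\qquad \nu g(\alpha)\ge62C_1L. \tag{7}$$

*Step 1: a low-rank approximation.* For each domain $\mathcal G_l\subseteq U$, cut $\mathcal G_l\setminus V_0$ into consecutive *cells* of $h_l=\lceil\tau/a_l\rceil$ vertices, the last one possibly shorter. The background vertices in $U\setminus V_0$ form one more cell. The number of cells is at most $1+k(1+6/\theta^2)\le r$.

On $U\setminus V_0$, let $\bar M$ be $M$ with all entries inside cells set to zero. Its entries depend only on the cells of the two vertices, so its rank is at most $r$. On this set we also have $\|M-\bar M\|\le\max_la_l(h_l-1)\le\tau$.

Call a cell $Q$ *good* if $|Q\cap U_2|\le4|Q\cap U_1|$, and *bad* otherwise. The variables $\mathbf 1_{v\in U_2}-4\cdot\mathbf 1_{v\in U_1}$ have mean $-1$ and a range of length 5. By Hoeffding's inequality, $Q$ is bad with probability at most $e^{-2|Q|/25}$. Hence
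$$\mathbb E\exp\left(\tfrac2{25}|Q|\,\mathbf 1_{Q\text{ bad}}\right)\le2.$$
Different cells are independent. By Markov's inequality, except with probability $e^{-L}$, the bad cells contain at most $13(r+L)\le\theta^2\alpha^2m/2$ vertices in total.

Let $R$ be the set of vertices of $U_2$ that lie in good cells.

*Step 2: accuracy of the projection.* By Lemma 2 and (6), $\|W[U\setminus V_0]\|\le\tau$ except with probability $e^{-L}$. Then $\|Y-\bar M\|\le2\tau$ on $U\setminus V_0$.

Write $P^\perp$ for the projection complementary to $P$. Since $\bar M$ has rank at most $r$, we have $\|Y[U_1]P^\perp\|\le2\tau$, and so $\|\bar M[U_1]P^\perp\|\le4\tau$.

Rows of $\bar M$ in one cell are equal. By the definition of a good cell, $\|\bar M[R,U_1]x\|^2\le4\|\bar M[U_1]x\|^2$ for every vector $x$. Thus $\|\bar M[R,U_1]P^\perp\|\le8\tau$. The decomposition $YP-M=(Y-\bar M)P-\bar MP^\perp+(\bar M-M)$ on $R\times U_1$ now gives
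$$\|Y[R,U_1]P-M[R,U_1]\|\le11\tau.$$
For nonempty $F\subseteq R$, let $z_F$ and $M_F$ be the averages of $z_u$ and $M[u,U_1]$ over $u\in F$. It follows that
$$\|z_F-M_F\|\le11\tau/\sqrt{|F|}. \tag{8}$$

Given the split, $P$ is independent of the edges between $U_1$ and $U_2$. By Lemma 2 and (6), except with probability $Ne^{-L}$,
$$\|W[u,U_1]P\|\le\alpha\sqrt m\quad\text{for all }u\in U_2. \tag{9}$$

*Step 3: the four centres.* In the ordering of $D\setminus V_0$, mark 15 consecutive intervals
$$E_1^-,O_1,E_1^+,\ \Gamma_1,\ E_2^-,O_2,E_2^+,\ \Gamma_2,\ E_3^-,O_3,E_3^+,\ \Gamma_3,\ E_4^-,O_4,E_4^+.$$
Each $O_t$ has $5m$ vertices, and each of the other eleven has $\lfloor\nu/12\rfloor$. By Hoeffding's inequality, except with probability $45e^{-L}$, each interval has at least a quarter of its vertices in each of $U_1,U_2,U_3$. The eleven long intervals then have at least $\nu/50$ vertices in each part.

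By Step 1, $O_t\cap R$ has at least $m$ vertices. Let $H_t$ be the first $m$ of them, let $c_t$ be the first one, and put $J_t=J(c_t,m)$.

For $u\in H_t$, the rows $M[u,U_1]$ and $M[c_t,U_1]$ differ only on $O_t$. So (9) gives $\|z_u-z_{c_t}\|\le2\alpha\sqrt{5m}+2\alpha\sqrt m\le7\alpha\sqrt m$. Since $J_t$ consists of the $m$ nearest points, the same bound holds for all $u\in J_t$. Combining this with (8), we get
$$\|M_F-M_{H_t}\|\le14\alpha\sqrt m+22\tau/\sqrt{|F|}\quad\text{for all nonempty }F\subseteq J_t\cap R. \tag{10}$$

*Step 4: few vertices of $J_t$ lie outside $\Omega_t=E_t^-\cup O_t\cup E_t^+$.* Split $(J_t\cap R)\setminus\Omega_t$ into two sets:

- $F^+$ contains the vertices that follow $\Omega_t$ in $D$, and those in other classes $\mathcal G_l$ with $b_{lj}\le0$;
- $F^-$ contains the vertices that precede $\Omega_t$ in $D$, and those in other classes $\mathcal G_l$ with $b_{lj}>0$.

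On the columns $E_t^+\cap U_1$ we have $M_{H_t}=\alpha$ and $M_{F^+}\le0$. On the columns $E_t^-\cap U_1$ we have $M_{H_t}=-\alpha$ and $M_{F^-}\ge0$. So if $F\in\{F^+,F^-\}$ is nonempty, (10) gives
$$\alpha\sqrt{\nu/50}\le14\alpha\sqrt{\theta\nu}+22\theta^2\alpha\nu/\sqrt{|F|}.$$
Since $1/\sqrt{50}-14\sqrt\theta\ge1/10$, we get $|F|\le220^2\theta^4\nu\le\theta^2m/4$. Adding the vertices in bad cells,
$$|J_t\setminus\Omega_t|\le\theta^2m. \tag{11}$$

*Step 5: no other domain has much weight in $J_t$.* Inequality (11) is not enough when another domain has $a_l$ much larger than $\alpha$. We claim that
$$a_l|J_t\cap\mathcal G_l|\le\alpha m/100\quad\text{for all }l\ne j. \tag{12}$$
This is trivial for $l=0$. For $l\ge1$, let $q=|J_t\cap R\cap\mathcal G_l|$, so that $q\le\theta^2m$. If $q<4h_l$, then $a_lq\le4(\tau+1)\le16\theta\alpha m$ by (6).

Otherwise, let $F$ be the first $\lceil q/2\rceil$ of these $q$ vertices. At most $h_l-1$ of the others share a cell with a vertex of $F$. So at least $q/4$ of them lie in good cells that come entirely after $F$. Those cells contain at least $q/16$ vertices of $U_1$, and on these columns $M_F-M_{H_t}\ge a_l-b$. Multiplying (10) by $4\sqrt q$ gives
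$$(a_l-b)q\le56\alpha\sqrt{mq}+125\tau\le306\,\theta\alpha m.$$
Also $bq\le\theta^2\alpha m$, and bad cells add at most $\theta^2\alpha m$ to the left side of (12). In both cases the total is at most $308\,\theta\alpha m$, which proves (12).

*Step 6: the contrast sets.* Given the split, the sets $J_t$ are independent of the edges between $U_2$ and $U_3$. By Lemma 1 and (7), except with probability $8Ne^{-L}$,
$$|y(v,J_t)-\mu(v,J_t)|\le\alpha/100\quad\text{for all }v\in U_3\text{ and all }t.$$

We have $N(\alpha-b)/(1-b)\ge\nu g(\alpha)\ge20$. So the grid in *Propose* contains a value $\lambda$ with $0.9(\alpha-b)\le\lambda-b\le0.95(\alpha-b)$. For this value, $1.35\alpha\le3\lambda/2\le1.5\alpha$. We check three properties of the resulting sets $Z_t$.

First, $Z_t\subseteq D$. If $v\in U_3\cap\mathcal G_l$ with $l\ne j$, then (11) and (12) give
$$|\mu(v,J_t)-b_{lj}|\le\frac{2b|J_t\setminus D|+a_l|J_t\cap\mathcal G_l|}m\le0.03\alpha$$
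for every $t$. Hence $y(v,J_{t+1})-y(v,J_t)\le0.08\alpha$, and $v\notin Z_t$.

Second, $Z_t$ is large enough. If $v\in\Gamma_t\cap U_3$, then (11) gives $\mu(v,J_{t+1})\ge0.98\alpha$ and $\mu(v,J_t)\le-0.98\alpha$. So $v\in Z_t$. By (7) and $g(\lambda)\ge0.81g(\alpha)$, we get $|Z_t|\ge\nu/50\ge C_1L/g(\lambda)$.

Third, the sets are ordered. If $v\in Z_t$, then $\mu(v,J_{t+1})-\mu(v,J_t)\ge1.33\alpha$. Both terms lie in $[-\alpha,\alpha]$, so $\mu(v,J_{t+1})>0>\mu(v,J_t)$. Thus, for $t=1,2$, the function $\mu(\cdot,J_{t+1})$ is positive on $Z_t$ and negative on $Z_{t+1}$. This function is nonincreasing along $D\cap U_3$. Therefore all of $Z_t$ strictly precedes all of $Z_{t+1}$.

So $(Z_1,Z_2,Z_3,\lambda)$ is listed and is aligned with $D$. The failure probabilities sum to at most $(47+9N)e^{-L}\le56Ne^{-L}$. ∎

### 6.5 Proof of Theorem 1

Let $w_j=a_jn_j$. We first show that $\psi$ orders the large domains by $w_j$, up to a constant factor.

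**Lemma 8.** *With probability at least $1-\eta/2$ over $V_0$ and the edges inside it, the following hold.*

1. *If $n_j\ge s$, then $\psi(\mathcal G_j)\ge as/4$.*
2. *If $\psi(\mathcal G_j)\ge as/4$, then $w_j\ge as/2$ and $|\mathcal G_j\setminus V_0|\ge n_j/3$. Moreover, $w_l\le2w_j$ for every domain with $\psi(\mathcal G_l)\le\psi(\mathcal G_j)$.*

*Proof.* Put $\ell=\ln(8k/\eta)$. By Hoeffding's inequality and Lemma 2, except with probability $3ke^{-\ell}\le\eta/2$, all domains satisfy
$$\big||\mathcal G_j\cap V_0|-n_j/2\big|\le\sqrt{n_j\ell},\qquad\|W[\mathcal G_j\cap V_0]\|\le K\sqrt{n_j+\ell}.$$
Lemma 3 then gives
$$|\psi(\mathcal G_j)-w_j/\pi|\le1+\sqrt{w_j\ell}+K\sqrt{n_j+\ell}.$$
Let $\omega=\max(w_j,as)$. By (1), $\omega\ge a\omega\ge a^2s\ge C(k+\ln(1/\eta))$. Hence $\ell\le3\omega/C$ and $n_j\le\omega/a\le\omega^2/C$. For $C$ large enough,
$$|\psi(\mathcal G_j)-w_j/\pi|\le\max(w_j,as)/100. \tag{13}$$

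In particular, $w_j\ge as$ implies $\psi(\mathcal G_j)\ge0.3w_j$. This proves part 1.

Now suppose $\psi(\mathcal G_j)\ge as/4$. Then (13) forces $w_j\ge as/2$, and hence $\psi(\mathcal G_j)\le0.34w_j$. Since $n_j\ge w_j\ge36\ell$, we have $|\mathcal G_j\setminus V_0|\ge n_j/3$. If $\psi(\mathcal G_l)\le\psi(\mathcal G_j)$, then either $w_l<as\le2w_j$ or $0.3w_l\le0.34w_j$. ∎

*Proof of Theorem 1.* Condition on a choice of $V_0$, and of the edges inside it, for which Lemma 8 holds. List the domains as $D_1,D_2,\dots$ by decreasing $\psi$, with ties broken as in the algorithm. Let $D_1,\dots,D_q$ be those with $\psi\ge as/4$. For $1\le t\le q+1$ put
$$U^{(t)}=V(T)\setminus(D_1\cup\dots\cup D_{t-1}).$$
The conditioning fixes these sets, so Sections 6.3 and 6.4 apply to each nonempty one.

We check the hypotheses of Lemma 7 for $U=U^{(t)}$ and $D=D_t=\mathcal G_j$, where $t\le q$. Lemma 8 gives $w\ge w_j/3$. Hence $w_l\le6w$ for all domains in $U$, and $x=w/a$ satisfies $x\ge s/6$. For large $C$, the first two terms on the right of (5) therefore sum to at most $x/2$.

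For the third term, note that $N\le6kx+n_0\le7x^2$ and $\eta\Delta\le1/4$. So
$$L\le10\ln(14x^2/\eta)\le20\ln(x\Delta)+40\ln\frac1{\eta\Delta}.$$
Since $x\Delta\ge(C/6)\ln(1/(\eta\Delta))$, a large enough $C$ gives $C_2L/\Delta\le x/2$. This proves (5).

Apply Lemma 4 to both runs on every nonempty $U^{(t)}$, and apply Lemma 7 to both runs when $t\le q$. For one value of $t$ the failure probability is at most $138N^7e^{-L}\le\eta/(4N^2)$. The sizes $N=|U^{(t)}|$ are distinct, so the total is less than $\eta/2$. Assume that no failure occurs.

We show by induction that round $t\le q$ starts with $U^{(t)}$ and outputs $D_t$. By Lemma 5, every merged set lies in one domain. By Lemmas 6 and 7, the two runs return $D_t\setminus V_2$ and $D_t\setminus V_1$. These sets intersect in $V_3$, so $D_t$ is a merged set.

Any other merged set $S$ lies in some $D_{t'}$ with $t'>t$. The spectral norm cannot increase on passing to a submatrix, so $\psi(S)\le\psi(D_{t'})\le\psi(D_t)$. If all three are equal, then $\min S\ge\min D_{t'}>\min D_t$. The algorithm therefore selects and outputs $D_t$.

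In round $q+1$, either $U$ is empty or every merged set lies in a domain with $\psi<as/4$. So the algorithm stops, having output exactly $D_1,\dots,D_q$. By Lemma 8 these include every domain with at least $s$ vertices. The running time is bounded in Section 6.7. ∎

### 6.6 Proof of Theorem 2

We apply Le Cam's two-point method to $q=\lfloor k/2\rfloor$ independent decisions. Arrange $q(2s+1)$ vertices on a line, in blocks of length $2s+1$. In each block, the first $s$ vertices belong to one domain and the last $s$ to another. A fair coin assigns the middle vertex to one of the two. Each edge points backward along the line with probability $p_u$ inside a domain and $p_m$ between domains. Every outcome of the coins gives an instance of the model.

A coin affects only the $2s$ edges between its middle vertex and the rest of its block. On each of these edges it exchanges the parameters $p_u$ and $p_m$. The Hellinger affinity of the two Bernoulli laws is
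$$\rho=1-\tfrac12\big(\sqrt{p_m}-\sqrt{p_u}\big)^2-\tfrac12\big(\sqrt{1-p_u}-\sqrt{1-p_m}\big)^2.$$
The first square is at most $\Delta$. The second is at most $(p_m-p_u)^2/2\le\Delta/4$. Since $\Delta\le1/2$, we get $\rho\ge1-5\Delta/8\ge e^{-\Delta}$.

Let $P_0$ and $P_1$ be the two laws of the $2s$ edges. By the Cauchy–Schwarz inequality, the best guess of the coin errs with probability
$$\tfrac12\sum\min(P_0,P_1)\ge\tfrac14\Big(\sum\sqrt{P_0P_1}\Big)^2=\tfrac14\rho^{4s}\ge\tfrac14e^{-4s\Delta}.$$
The coins, together with their edges, are independent across blocks. So no algorithm guesses all coins correctly with probability above $\exp(-qe^{-4s\Delta}/4)$. Recovering the partition determines all the coins, and $1-\eta\ge e^{-2\eta}$. Hence $qe^{-4s\Delta}\le8\eta$, which is the claim. ∎

### 6.7 Time complexity and proof of Theorem 3

We count arithmetic operations and, as usual, treat spectral decomposition as a polynomial-time primitive. *DomainPeeling* has at most $n$ rounds. Each round handles at most $2n^6$ candidates, at polynomial cost per candidate. This gives the time bound of Theorem 1.

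For Theorem 3, let $\eta'=\eta/(4nk)$ and $N_0=\lceil2ks'\rceil$. Start with $U=V(T)$. While $|U|>N_0$, and for at most $k$ rounds, do the following.

1. Choose a uniformly random set $S_0\subseteq U$ of size $N_0$.
2. Split $U\setminus S_0$ into at most $n/N_0$ groups $S_1,S_2,\dots$ of size at most $N_0$.
3. Run *DomainPeeling* on each $S_0\cup S_t$, with parameters $\eta'$ and $s'$.
4. Merge intersecting outputs. Output the largest merged set, with ties broken by smallest vertex, and remove it from $U$.

Finally, if $|U|\le N_0$, run *DomainPeeling* on $U$ with parameters $\eta/2$ and $s(\eta/2)\le2s(\eta)$.

Suppose that $U$ is a fixed union of domains. Let $D$ be its largest domain, with the same tie rule. Then $\mathbb E|D\cap S_0|\ge2s'$. By the Chernoff bound for sampling without replacement [13], $|D\cap S_0|\ge s'$ except with probability $e^{-s'/4}\le\eta'$.

Each $S_0\cup S_t$ induces an instance of the model. If all calls succeed, each output lies in one domain, and all the sets $D\cap(S_0\cup S_t)$ are among the outputs. These sets merge into $D$, which is then selected.

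So, until a failure occurs, the sets $U$ follow a deterministic sequence. A union bound along this sequence bounds the failure probability by $k(n+1)\eta'+\eta/2\le\eta$. There are at most $kn/N_0+1$ calls, each on at most $\min(n,2N_0)$ vertices. This gives the stated bounds on time and on edges read. ∎

### 6.8 *DomainPeeling* versus known computational barriers

This section gives evidence that efficient algorithms need the first two terms of $s(\eta)$. It is not a proof of hardness, and nothing above depends on it.

Take an undirected planted partition graph with $k$ uniformly random classes, and edge probability $(1+a)/2$ inside classes and $1/2$ between them. Orient each pair $u<v$ from $u$ to $v$ if it is an edge, and from $v$ to $u$ otherwise. The result is an instance of our model with the same classes.

Luo and Gao [12, Theorem 2] prove the following for this graph. If
$$\frac{a^2}{1-a}\le\frac{\min(k^2/n,1)}{2d^2(d+1)^2},$$
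then polynomials of degree $d$ estimate the edge probabilities with mean squared error at least $\frac{a^2}4\left(\frac1k-\frac1{k^2}-\frac3n\right)$. This is essentially the error of a constant estimator. For $a\le1/2$, $k\le\sqrt n$ and polylogarithmic $d$, the condition holds once the class size $n/k$ is a polylogarithmic factor below $k/a^2$.

Similarly, [2, Theorem 1.7] shows that, when the parameters scale as powers of $n$, low-degree polynomials cannot recover a ranked community whose size is polynomially below $\sqrt n/a$. This corresponds to the background term $\sqrt{n_0}/a$.
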